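\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Alternating diffusion under high dimensional noise]{How much high dimensional noise can alternating diffusion tolerate?}
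\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the leading eigenvalues and eigenvectors of alternating diffusion (AD) without self-loops when two sensors observe a low dimensional signal through independent high dimensional noise. The noise need not be a small perturbation of either transition matrix. For arbitrary noise distributions whose component along the signal is small, we prove that AD converges spectrally to the clean AD operator as soon as the rows of the two transition matrices are delocalized. This condition can be read off the data. For Gaussian noise with a general covariance, we find the exact bandwidth $h^*$ at which it fails; for white noise, $h^*\sim\sqrt{3p/\log n}$. Below $h^*$ the noise acts as a floor on the bandwidth: outside an explicit disc, the spectrum converges to that of the clean operator at bandwidth $h^*$, together with spurious eigenvalues described by a Poisson process. We also compute the overlap of the eigenvectors with the clean eigenfunctions. Finally, we show that AD is consistent in a range of bandwidths where the diffusion map of each sensor, and of the concatenated data, has polynomially many spurious eigenvalues near one.
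\end{abstract}

\maketitle

\section{Introduction}

A main reason to record a system with two sensors is the expectation that their signals agree while their noises do not. Alternating diffusion (AD) \cite{LT,TW} turns this expectation into an algorithm, and nonparametric canonical correlation analysis (NCCA) \cite{NCCA} is a close relative. Ding and Wu \cite{DW} asked whether the output of these algorithms can be trusted under high dimensional noise, what happens when one sensor is broken, and how a user could tell. Their positive results show that each sensor's transition matrix is close to a clean one, and then multiply the two estimates. An argument of this kind cannot show that fusion is more robust than a single sensor, and it cannot locate the point at which fusion fails. In this paper we do both for AD.

Let $\{x_{ki}\}_{i=1}^n\subset\R^{p_k}$, $k=1,2$, be two aligned point clouds. Given bandwidths $h_1,h_2>0$, set
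\begin{equation}\label{eq_AD}
W_k(i,j)=\one_{i\ne j}\exp\Big(-\frac{\|x_{ki}-x_{kj}\|^2}{h_k}\Big),\qquad
A_k(i,j)=\frac{W_k(i,j)}{\sum_lW_k(i,l)} .
\end{equation}
The AD matrix is $M=A_1A_2$, and the NCCA matrix is $A_1A_2^\top$. Unlike \cite{DW}, we remove the self-loops, as El Karoui and Wu \cite{EKW} proposed. At the noise levels of interest this is necessary. For standard white noise in dimension $p\gg\log n$, all squared distances are at least $(2-o(1))p$. With self-loops, the transition matrix therefore tends to the identity once $h\le(2-\epsilon)p/\log n$.

\subsection{Some related works}

For a single sensor, kernel matrices of signal-plus-noise data are studied in \cite{EK,EKW,DW2,DM}. For two sensors, pure noise is treated in \cite{DW1}. With $p_k\asymp n$ and unit noise variance, \cite{DW} approximates AD and NCCA by their clean versions when the signal variances are at least of order $p_k$. Robustness of a multiview algorithm at high signal-to-noise ratio (SNR) is proved in \cite{DSW}. Removing the self-loops \cite{EKW}, or using a doubly stochastic normalization \cite{LCK,LC}, tolerates much more noise. The proofs compare the noisy and clean matrices entry by entry, which for white noise requires $h\gg\sqrt{p\log n}$. Another route is to denoise the data first \cite{HDK}.

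At smaller bandwidths, a row of $A_k$ resembles the Gibbs measure of the random energy model \cite{Derrida}. This analogy is developed for kernel density estimation in \cite{BM} and for kernel smoothing in \cite{ZP}, where condensation of a single kernel sum is described. Neighbor graphs in high dimension are also known to contain hubs \cite{RNI}. For Markov matrices with independent Poisson--Dirichlet type rows of index $\alpha$, the spectral radius $\sqrt{1-\alpha}$ is suggested heuristically in \cite{BCCP}. Randomly permuted sparse bistochastic matrices are studied in \cite{BQZ}. That eigenvalues of a nonsymmetric matrix can be more robust than singular values is shown in \cite{CCF,BCN}, and our overlap formula is of the branching type found in \cite{BCN}.

We use the method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCGZ}, which combines tightness of $\det(I-zM)$ with convergence of traces. Poisson products arise in this method in \cite{Coste,CLZ}. Those papers concern independent entries or sums of permutation matrices.

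\subsection{An overview of our results}

Theorem \ref{thm_general} allows any noise distribution, of any size and dimension, whose component in the span of the signal is small. It states that AD converges spectrally to the clean operator whenever $\|A_k\|_F^2=o(n)$ for $k=1,2$. Neither factor has to be close to its clean counterpart.

Theorem \ref{thm_gauss} treats Gaussian noise with a general covariance. Each sensor has a critical bandwidth $h_k^*$, given by the explicit equation \eqref{eq_hstar}. Put
\[
r^2=\lim_{n\to\infty}(1-h_1/h_1^*)_+(1-h_2/h_2^*)_+ .
\]
Outside the disc of radius $r$, the spectrum of $M$ converges to that of the clean AD operator \emph{with bandwidths $\max(h_k,h_k^*)$}, together with spurious eigenvalues whose law we identify. These are absent if $r=0$. Every clean eigenfunction whose eigenvalue has modulus above $r$ is recovered with an explicit positive overlap.

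Theorem \ref{thm_single} shows, for white noise, that a single sensor already fails at $2.1\,h^*$, whereas AD is consistent down to $h^*$.

The main new tool is Lemma \ref{lem_key}. It bounds the characteristic polynomial of a product of two stochastic matrices that share a continuous latent variable, and it uses only the exchangeability of the noise.

\vspace{6pt}
\noindent{\bf Conventions.} Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one. The letters $C,c$ denote positive constants that may vary. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. A substochastic matrix has nonnegative entries and row sums at most one. The minor of $H$ with rows $I$ and columns $J$ is $H_{I,J}$.

Section \ref{sec_frame} introduces the model and the limiting objects. Sections \ref{sec_I} and \ref{sec_II} state the results, and Section \ref{sec_proof} contains the proofs.

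\section{Mathematical framework and background}\label{sec_frame}

\subsection{Mathematical framework}

Fix $d$ and a probability measure $\mu$ on $\R^d\times\R^d$ with compact support $\Theta$. The latent state of the $i$-th sample is $\theta_i=(u_{1i},u_{2i})$, and sensor $k$ records
\[
x_{ki}=\sigma_k\,(u_{ki},0)+z_{ki}\in\R^{p_k}.
\]
Since \eqref{eq_AD} is rotation invariant, nothing is lost by placing the signal in the first $d$ coordinates. We write $z^{\parallel}_{ki}$ for the first $d$ coordinates of the noise.

\begin{assu}\label{assu_main}
The families $\{\theta_i\}$, $\{z_{1i}\}$ and $\{z_{2i}\}$ are independent, each is i.i.d., and $\theta_i\sim\mu$. The numbers $p_k,\sigma_k,h_k$ and the two noise distributions may depend on $n$.
\end{assu}

The common manifold model is the case where $\mu$ is supported on the graph of a diffeomorphism between two compact manifolds. A general $\mu$ also allows sensor-specific nuisance variables. We identify a function $f$ on $\Theta$ with the vector $(f(\theta_i))_{i\le n}$. For vectors we use $\langle f,g\rangle_n=n^{-1}\sum_if_i\bar g_i$ and its norm $\|\cdot\|_n$.

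\subsection{The clean AD operator}

For $\tau_1,\tau_2\ge0$ and $\theta=(u_1,u_2)$, define
\[
\kappa_k(\theta,\theta')=\frac{e^{-\tau_k\|u_k-u_k'\|^2}}{\int e^{-\tau_k\|u_k-u_k''\|^2}\mu(\dd\theta'')},\qquad
\cK_kf(\theta)=\int\kappa_k(\theta,\theta')f(\theta')\mu(\dd\theta').
\]
The clean AD operator is $\cK=\cK_1\cK_2$. It is the population version of $M$ for noiseless data with $\sigma_k^2/h_k=\tau_k$. Large $\tau_k$ means fine resolution, and the geometric content of $\cK$ in that regime is the subject of \cite{LT,TW}. The operator $\cK$ is trace class on $L^2(\mu)$, and $0\le\tr\cK^\ell\le C$ uniformly in $\ell$.

Let $\Lambda(M)$ and $\Lambda(\cK)$ be the counting measures of the eigenvalues, with algebraic multiplicity. For an eigenvalue $\lambda\neq0$ of $\cK$ with multiplicity $m_\lambda$, let $\Pi^\lambda$ be its spectral projection. Let $\Pi_n^\lambda$ be the spectral projection of $M$ for the $m_\lambda$ eigenvalues nearest to $\lambda$. In our theorems it is well defined with high probability. Point processes converge in the vague topology.

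\subsection{Poisson--Dirichlet weights and spurious eigenvalues}\label{sec_PD}

Let $0<\alpha<1$, and let $\{y_j\}$ be a Poisson process on $\R$ with intensity proportional to $e^y\dd y$. The weights $w_j=e^{-y_j/\alpha}/\sum_le^{-y_l/\alpha}$ have the Poisson--Dirichlet law $\mathrm{PD}(\alpha,0)$. By \cite{PY}, for integers $m\ge1$,
\begin{equation}\label{eq_beta}
\E\sum_jw_j^m=\beta_\alpha(m):=\prod_{l=1}^{m-1}\Big(1-\frac\alpha l\Big).
\end{equation}
This is also the $(m-1)$-th moment of the $\mathrm{Beta}(1-\alpha,\alpha)$ law. We define $\beta_0$ and $\beta_1$ by the same product, and read $\mathrm{Beta}(1,0)$ as the point mass at $1$.

Given $\alpha_1,\alpha_2\in[0,1]$, not both zero, put
\begin{equation}\label{eq_r}
r=\sqrt{(1-\alpha_1)(1-\alpha_2)}<1 .
\end{equation}
Suppose $r>0$. Let $\xi_\ell$ be a product of $2\ell$ independent variables, of which $\ell$ have law $\mathrm{Beta}(1-\alpha_k,\alpha_k)$ for each $k$. Let $\Xi_\ell$, $\ell\ge1$, be independent Poisson processes on $(0,1]$ with intensities
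\[
\frac{\tr\cK^\ell}{\ell}\,\frac{\PP(\xi_\ell\in\dd w)}{w},\qquad\text{and set}\qquad
\Lambda_{\rm sp}=\sum_{\ell\ge1}\ \sum_{w\in\Xi_\ell}\ \sum_{\lambda:\,\lambda^\ell=w}\delta_\lambda .
\]
The points of $\Xi_\ell$ represent the weights of accidental cycles of $\ell$ AD steps. Since $\E\xi_\ell=r^{2\ell}$, the expected number of points of $\Lambda_{\rm sp}$ with modulus above $s>r$ is at most $\sum_\ell(r/s)^{2\ell}\tr\cK^\ell<\infty$. If $r=0$, we set $\Lambda_{\rm sp}=0$.

\section{Main results (I)--arbitrary noise distributions}\label{sec_I}

\begin{thm}\label{thm_general}
Suppose Assumption \ref{assu_main} holds. For $k=1,2$, assume that $\sigma_k^2/h_k\to\tau_k\in[0,\infty)$ and that, in probability,
\begin{align}
\sigma_kh_k^{-1}\max_i\|z_{ki}^\parallel\|&\to0,\label{eq_cross}\\
n^{-1}\|A_k\|_F^2&\to0.\label{eq_deloc}
\end{align}
Then $\Lambda(M)\to\Lambda(\cK)$ in probability on $\C\setminus\{0\}$. Moreover, for every eigenvalue $\lambda\ne0$ of $\cK$ and every continuous $f$,
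\begin{equation}\label{eq_proj}
\|\Pi_n^\lambda f-\Pi^\lambda f\|_n\to0\quad\text{in probability}.
\end{equation}
\end{thm}

In particular, if $\lambda$ is simple, the corresponding eigenvector of $M$ converges to the clean eigenfunction up to a scalar.

Condition \eqref{eq_cross} concerns only $d$ coordinates. Some such condition is needed, because noise inside the span of the signal changes the effective $\mu$. The other $p_k-d$ coordinates may be dependent, heavy tailed and far larger than the signal. They enter only through \eqref{eq_deloc}, which says that a typical row of $A_k$ has no entry of order one. This is a sanity check of the kind called for in \cite{DW}, and it is computed from each sensor separately. By Theorem \ref{thm_gauss}, it cannot be dropped for either sensor.

\begin{rem}
Let $p_k\asymp n$, as in \cite{DW}. Let the noise coordinates be i.i.d.\ copies of a fixed nonconstant variable $\xi$ with $4+\epsilon$ moments, and put $m_4=\E(\xi-\xi')^4$ for an independent copy $\xi'$. If $\sigma_k^2=O(h_k)$ and $h_k\ge\sqrt{3m_4p_k/\log n}$, then both conditions hold. Indeed, \eqref{eq_cross} follows from the moment bound. Given \eqref{eq_cross}, the signal changes the entries of $A_k$ by bounded factors, so it suffices to check \eqref{eq_deloc} for $\sigma_k=0$. For $X\ge0$ and $t>0$ we have $\E e^{-t(X-\E X)}\le e^{t^2\E X^2/2}$. Hence, given $z_{k1}$, the i.i.d.\ affinities $W_k(1,j)$ divided by their mean have second moment at most $n^{2/3+o_\PP(1)}$. The inequalities of Chebyshev and Markov now give \eqref{eq_deloc}.
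\end{rem}

\section{Main results (II)--Gaussian noise and the bandwidth floor}\label{sec_II}

\subsection{The spectrum on both sides of the critical bandwidth}

Let $z_{ki}\sim\mathcal N(0,\Sigma_k)$, where $\Sigma_k\neq0$ has eigenvalues $\varsigma_{kl}$. Let $\Sigma_k^\parallel$ be its upper left $d\times d$ block. With $x_l=2\varsigma_{kl}/h$, define
\begin{equation}\label{eq_hstar}
\cI_k(h)=\frac12\sum_l\Big[\log(1+x_l)-\frac{x_l}{(1+x_l)^2}\Big],\qquad \cI_k(h_k^*)=\log n .
\end{equation}
The function $\cI_k$ decreases from $\infty$ to $0$, so this determines $h_k^*$. The quantity $\cI_k(h)$ is the mean relative entropy of one step of the population random walk on pure noise. Thus $h_k^*$ is the bandwidth at which a step needs all of the $\log n$ nats that $n$ samples provide. The same balance appears in lossy coding with random codebooks \cite{DK}.

\begin{assu}\label{assu_gauss}
For $k=1,2$, the noise is high dimensional at the critical scale, in the sense that
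\begin{equation}\label{eq_highdim}
\sum_l\frac{x_l^2}{(1+x_l)^4}\ge c\log n\qquad\text{at }h=h_k^*.
\end{equation}
Moreover, with $\bar h_k=\max(h_k,h_k^*)$,
\[
\frac{h_k}{\bar h_k}\to\alpha_k\in[0,1],\qquad\frac{\sigma_k^2}{\bar h_k}\to\tau_k\in[0,\infty),\qquad\frac{\|\Sigma_k^\parallel\|\log n}{\bar h_k}\to0 .
\]
\end{assu}

Note that $\tau_k$, and hence $\cK$, is now defined through $\bar h_k$. Condition \eqref{eq_highdim} holds in each of the following examples.
\begin{itemize}
\item For white noise $\Sigma=I_p$ with $p\gg\log^3n$, we have $h^*\sim\sqrt{3p/\log n}$. The condition on $\Sigma^\parallel$ is automatic.
\item Add to this finitely many noise components orthogonal to the signal, with variances $n^{\gamma_l}\sqrt p$, where $\gamma_l>0$ and $\gamma=\sum\gamma_l<2$. Then $h^*$ grows only by the factor $(1-\gamma/2)^{-1/2}$.
\item For $\varsigma_l=1/l$ and $p\gg\log n$, we have $h^*\sim2/\log n$. This is far below the largest noise variances.
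\end{itemize}
Write $\mathcal V_k(f)=\cK_k|f|^2-|\cK_kf|^2$ for the variance of $f$ over one clean step.

\begin{thm}\label{thm_gauss}
Suppose Assumptions \ref{assu_main} and \ref{assu_gauss} hold with $(\alpha_1,\alpha_2)\neq(0,0)$, and let $r$ be as in \eqref{eq_r}.
\begin{enumerate}
\item For $k=1,2$, we have $n^{-1}\|A_k\|_F^2\to1-\alpha_k$ in probability.
\item On $\{|\lambda|>r\}$, the point process $\Lambda(M)$ converges in distribution to
\[
\Lambda(\cK)+\Lambda_{\rm sp}.
\]
\item Let $\lambda$ be an eigenvalue of $\cK$ with $|\lambda|>r$. If $\alpha_1=1$, then \eqref{eq_proj} holds. In general, if $\cK\varphi=\lambda\varphi$ and $\|\varphi\|_{L^2(\mu)}=1$, then for every continuous $g$, in probability,
\[
\langle\Pi_n^\lambda\varphi,g\rangle_n\to\int\varphi\bar g\,\dd\mu,\qquad\|\Pi_n^\lambda\varphi\|_n^2\to1+\Delta,
\]
where
\begin{equation}\label{eq_Delta}
\Delta=\int(|\lambda|^2-r^2\cK)^{-1}\chi\,\dd\mu,\qquad
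\chi=(1-\alpha_1)\mathcal V_1(\cK_2\varphi)+r^2\cK_1\mathcal V_2(\varphi).
\end{equation}
In particular, if $\lambda$ is simple, the squared cosine of the angle between $\varphi$ and the corresponding eigenvector of $M$ tends to $1/(1+\Delta)$.
\end{enumerate}
\end{thm}

In the excluded case $\alpha_1=\alpha_2=0$ we would have $r=1$, and the region $|\lambda|>r$ contains no eigenvalues.

The theorem gives the exact resolution of AD. If $\sigma_k^2\ge\tau_kh_k^*$ for both sensors, with $\tau_k>0$, the choice $h_k=\sigma_k^2/\tau_k$ recovers the clean operator with parameters $\tau_1,\tau_2$. No bandwidth produces a parameter larger than $\sigma_k^2/h_k^*$ in the limit. If one sensor is broken, in the sense that $\sigma_k^2=o(h_k^*)$, then $\cK$ has rank one and the limit in (2) is the same as for pure noise.

If exactly one bandwidth is below its critical value, then $r=0$ and the limiting spectrum is deterministic. The order of the sensors then matters. When only $h_2$ is too small, the eigenvectors converge to the eigenfunctions of $\cK$. When only $h_1$ is too small, the nonconstant ones carry noise of order one.

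If both bandwidths are too small, the eigenvalues of $\cK$ stay fixed as the bandwidths decrease, while $r$ grows. For nonconstant $\varphi$ we have $\Delta\ge cr^2/(|\lambda|^2-r^2)$, so the overlap tends to zero as $r\uparrow|\lambda|$. In this regime, spurious eigenvalues arbitrarily close to one occur with positive probability. By (1), the statistic $\|A_1\|_F\|A_2\|_F/n$ estimates $r$ consistently.

\subsection{Comparison with a single sensor and with NCCA}

\begin{thm}\label{thm_single}
Suppose Assumption \ref{assu_main} holds with $z_{ki}\sim\mathcal N(0,I_{p_k})$, $p_k\gg\log^3n$ and $\sigma_k^2=O(h_k^*)$.
\begin{enumerate}
\item If $\limsup h_1/h_1^*<\sqrt{5/3}+\sqrt{2/3}=2.107\ldots$, then for some $c>0$, with high probability, $A_1$ has at least $n^c$ eigenvalues in $[1-n^{-c},1]$.
\item If $\limsup h_k/h_k^*<\sqrt{3/2}+\sqrt{1/2}=1.931\ldots$ for $k=1,2$, then for some $c>0$, with high probability, $\|A_1A_2^\top\|\ge n^c$.
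\end{enumerate}
\end{thm}

Hence, for $h_k^*\le h_k\le2.1\,h_k^*$, the product $A_1A_2$ converges spectrally although neither factor does. On most of this range the leading singular value of the NCCA matrix diverges.

Suppose further that the two sensors have the same signal and the same $p$ and $\sigma$. Then AD recovers the eigenfunctions of $\cK_1$ at $\tau=\sigma^2/h^*$. The concatenated data form one sensor with parameters $(2\sigma^2,2p)$, and the rescaled average forms one with parameters $(2\sigma^2,p)$. To reach the same $\tau$, these need $\sqrt2$ and $2$ times their own critical bandwidths. By (1), the leading eigenvalues of both transition matrices are then spurious.

\begin{rem}
Our results hold for fixed $\tau_k$ and give no rates. They say nothing about eigenvalues whose limiting modulus is at most $r$, or about the eigenvalues of NCCA. The thresholds belong to the algorithm and are not information-theoretic limits.
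\end{rem}

\section{Proof of main theorems}\label{sec_proof}

\subsection{Some technical lemmas}

For a matrix $H$, put $\nu(H)=\sum_j\|H(\cdot,j)\|_2$. This dominates the trace norm. If $H$ is substochastic, its eigenvalues lie in the unit disc, so
\begin{equation}\label{eq_nu}
\tr H^\ell\le\sum_i|\lambda_i(H)|\le\nu(H)\le n\qquad(\ell\ge1).
\end{equation}
Given a partition $[n]=S_1\cup\dots\cup S_q$, let $\mathfrak G$ be the group of permutations that preserve each $S_c$. Let $\E_\pi$ denote the average over $\pi\in\mathfrak G$, and put
\[
r_H^2=\max_c\frac1{|S_c|}\sum_{i\in S_c}\|H(i,\cdot)\|_2^2 .
\]
In the following lemma, $P$ will be the transition matrix of one sensor after its signal has been rounded to $q$ values. The variables $\omega_i$ restore the rounding errors, and $\pi$ permutes the noise.

\begin{lem}\label{lem_key}
Let $0<\eta<1/10$. There is $\varepsilon_0=\varepsilon_0(d,\eta)\in(0,1)$, and for all $q,Q$ there are $\delta,C>0$, with the following property. Suppose that
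\begin{enumerate}
\item[(i)] $|S_c|\ge n/Q$ for every $c$;
\item[(ii)] $P$ is stochastic with zero diagonal and $\nu(P)\le\delta n$;
\item[(iii)] $B$ is substochastic and $\tr B\le1$;
\item[(iv)] $E_{ij}$ are entire functions on $\C^d\times\C^d$, real at real points, with $|E_{ij}-1|\le\eta$ on the closed unit polydisc.
\end{enumerate}
For $\pi\in\mathfrak G$ and $\zeta=(\zeta_i)_{i\le n}$, $\zeta_i\in\C^d$, define
\[
A^{\pi,\zeta}(i,j)=\frac{P(\pi i,\pi j)E_{\pi i,\pi j}(\zeta_i,\zeta_j)}{\sum_lP(\pi i,\pi l)E_{\pi i,\pi l}(\zeta_i,\zeta_l)} .
\]
Let $\omega_i\in\R^d$ satisfy $\|\omega_i\|\le\varepsilon_0$, and write $\det(I-zA^{\pi,\omega}B)=\sum_mc_m(-z)^m$. Then, for an absolute constant $C_0$ and all $m\ge1$,
\[
\E_\pi c_m^2\le C(m+1)^{15q}\,(r_Pr_B+C_0\eta)^{2m}.
\]
\end{lem}

\begin{proof}
Here $C_0$ denotes absolute constants, and $C$ may depend on $d,\eta,q,Q$. We will choose a small $\delta_1$, and then $\delta\le\delta_1$. The constants $C$ do not depend on these two choices. Write $A=A^{\pi,\omega}$.

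\smallskip
\noindent{\bf Step 1. Large $m$.} We have $c_m=\tr(\wedge^mA\cdot\wedge^mB)$, and the trace norm of $\wedge^mH$ is at most $\nu(H)^m/m!$. Since $\nu(A)\le2\delta n$ and $\nu(B)\le n$,
\[
|c_m|\le(2e^2\delta n^2/m^2)^m\le\eta^m\qquad\text{for }m>\delta_1n,
\]
provided that $\delta\le\eta\delta_1^2/(2e^2)$. From now on $m\le\delta_1n$.

\smallskip
\noindent{\bf Step 2. Orbits.} By the Cauchy--Binet formula,
\begin{equation}\label{eq_CB}
c_m^2=\sum_{X=(I,J,I',J')}A_{I,J}A_{I',J'}\,B_{J,I}B_{J',I'},
\end{equation}
where the four sets have size $m$. Put
\[
U=I\cup I',\quad U'=J\cup J',\quad a=|I\setminus I'|,\quad b=|J\setminus J'|,\quad t=|U\cap U'| .
\]
The four sets and the partition divide $U\cup U'$ into at most $15q$ atoms. The $\mathfrak G$-orbit $\cO$ of $X$ is determined by the sizes of the atoms, so there are at most $(m+1)^{15q}$ orbits. Let $\cO_1$ and $\cO_2$ be the orbits of $(I,I')$ and $(J,J')$.

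The ratio $|\cO|/(|\cO_1||\cO_2|)$ is the probability that $(I,\pi J,I',\pi J')\in\cO$. This event occurs if $\pi$ preserves each of the at most $9q$ atoms in $U\cap U'$ and maps $U'\setminus U$ outside $U$. If those atoms have sizes $t_i$, the probability is at least $n^{-t}(1-4mQ/n)^{2m}\prod_it_i!$. Use $t_i!\ge x^{t_i}e^{-x}$ with $x=\eta m/(9q)$. For small $\delta_1$ we obtain
\begin{equation}\label{eq_orbit}
\frac{|\cO_1||\cO_2|}{|\cO|}\le e^{2\eta m}\Big(\frac{Cn}m\Big)^t .
\end{equation}

\smallskip
\noindent{\bf Step 3. Cancellation.} Let $S_H(\cO)=\sum_{X\in\cO}|H_{I,J}||H_{I',J'}|$. We claim that, for $X\in\cO$,
\begin{equation}\label{eq_cancel}
|\E_\pi A_{I,J}A_{I',J'}|\le(2\eta)^{2a+2b-2t-8q}\,e^{C_0\eta m}\sup_{|H|\le P}\frac{S_H(\cO)}{|\cO|},
\end{equation}
where the supremum runs over complex matrices dominated entrywise by $P$.

Call an atom odd if it lies in an odd number of the four sets. There are at most $8q$ odd atoms. Their union is $(I\triangle I')\triangle(J\triangle J')$, which has at least $2a+2b-2t$ elements. The function $f(\zeta)=\E_\pi A^{\pi,\zeta}_{I,J}A^{\pi,\zeta}_{I',J'}$ is holomorphic near the closed unit polydisc. If $s$ transposes two elements of one atom, then $A^{\pi s,\zeta\circ s}(i,j)=A^{\pi,\zeta}(si,sj)$. Hence $f$ is antisymmetric in the variables of each odd atom.

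Let $\mathsf P$ be the Poisson kernel of the unit polydisc in $\C^d$. Choose $\varepsilon_0$ so that $|\mathsf P(\omega_i,\cdot)-1|\le\eta$ on the torus $\mathbb T^d$. Keeping $\zeta_i=\omega_i$ for $i\notin U\cup U'$, we have
\[
f(\omega)=\int f(\zeta)\prod_{i\in U\cup U'}\mathsf P(\omega_i,\zeta_i)\,\dd\zeta_i ,
\]
with Haar measure on each torus. By antisymmetry, the product over an odd atom of size $j\ge1$ may be replaced by $\det[\mathsf P(\omega_i,\zeta_{i'})]/j!$, where $i,i'$ range over the atom. Subtracting the first row from the others bounds this by $(1+\eta)(2\eta)^{j-1}$ in absolute value. Thus
\[
|f(\omega)|\le(2\eta)^{2a+2b-2t-8q}(1+\eta)^{4m}\int|f(\zeta)|\prod_{i\in U\cup U'}\dd\zeta_i .
\]
Put $H^\zeta(i,j)=P(i,j)E_{ij}(\zeta_i,\zeta_j)/(1+\eta)$, so that $|H^\zeta|\le P$. The denominators in $A^{\pi,\zeta}$ have modulus at least $1-\eta$. Therefore
\[
|f(\zeta)|\le e^{C_0\eta m}\,\E_\pi\big|H^{\zeta\circ\pi^{-1}}_{\pi I,\pi J}\big|\,\big|H^{\zeta\circ\pi^{-1}}_{\pi I',\pi J'}\big| .
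\]
The right side involves only the $\zeta_i$ with $i\in U\cup U'$, so we may integrate it over all $n$ tori. Haar measure is invariant under $\zeta\mapsto\zeta\circ\pi^{-1}$, and $\pi X$ is uniform on $\cO$. This proves \eqref{eq_cancel}.

\smallskip
\noindent{\bf Step 4. Absolute sums.} Let $R$ be substochastic with $\tr R\le1$. Suppose that $m\le\gamma n$ and $\tr R^\ell\le\gamma n$ for all $\ell$. We claim that, for $|H|\le R$,
\begin{equation}\label{eq_abs}
\frac{S_H(\cO)}{|\cO_1|}\le(2\eta)^{-2b}\,C^t\Big(\frac{\gamma m}n\Big)^{t/2}e^{C_0\eta m}(r_R+2\eta)^{2m}.
\end{equation}

Let $\varrho_i=\|R(i,\cdot)\|_2$. The set $J_0=(J\cap J')\setminus U$ has size $m-s$, where $s\le b+t$ depends only on $\cO$. Laplace expansion gives
\[
|H_{I,J}|\le\sum_{I_0\subset I,\ |I_0|=m-s}|H_{I_0,J_0}|\ \operatorname{per}R[I\setminus I_0,J\setminus J_0],
\]
where $\operatorname{per}$ is the permanent of the indicated submatrix. The same holds for $H_{I',J'}$, with a subset $I_0'\subset I'$. Fix $I,I',I_0,I_0'$, and sum separately over $J_0$ and over the pair $(J\setminus J_0,J'\setminus J_0)$.

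For the first sum, the Cauchy--Schwarz inequality, the Cauchy--Binet formula and Hadamard's inequality give
\[
\sum_{J_0}|H_{I_0,J_0}||H_{I_0',J_0}|\le\prod_{i\in I_0}\varrho_i\prod_{i\in I_0'}\varrho_i .
\]
For the second, let every point of $I\setminus I_0$ and of $I'\setminus I_0'$ jump independently according to $R$. The sum of the products of permanents is at most the probability that these jumps cover $t$ points of $U$. By a union bound, this is at most
\[
2^t\sum_{T\subset U,\ |T|=t}\ \sum_{\phi:T\to U}R(\phi),\qquad R(\phi):=\prod_{j\in T}R(\phi(j),j).
\]
Also $\sum_{I_0}\prod_{I_0}\varrho_i\le(2\eta)^{-s}\prod_I(\varrho_i+2\eta)$. Writing $Y=T\cup\phi(T)$, we arrive at
\begin{equation}\label{eq_abs2}
\frac{S_H(\cO)}{|\cO_1|}\le(2\eta)^{-2b}C^t\sum_{T,\phi}R(\phi)\,
\E\Big[\one_{Y\subset U}\prod_{i\in I}(\varrho_i+2\eta)\prod_{i\in I'}(\varrho_i+2\eta)\Big].
\end{equation}
Here $(I,I')$ is uniform on $\cO_1$, and the sum is over all $T\subset[n]$ of size $t$ and all $\phi:T\to[n]$.

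We have $\PP(Y\subset U)\le(2mQ/n)^{|Y|}$, and this probability vanishes if $|Y|>2m$. Given $I\cap Y$ and $I'\cap Y$, the sets $(I\setminus Y)\cap S_c$ are independent uniform subsets of $S_c\setminus Y$ with fixed sizes. For small $\delta_1$, the mean of $(\varrho_i+2\eta)^2$ over $S_c\setminus Y$ is at most $e^\eta(r_R+2\eta)^2$. Maclaurin's inequality therefore bounds the conditional expectation of $\prod_I(\varrho_i+2\eta)^2$ by $C^{|Y|}e^{\eta m}(r_R+2\eta)^{2m}$. The same holds for $I'$. By Cauchy--Schwarz, the expectation in \eqref{eq_abs2} is at most
\[
(Cm/n)^{|Y|}e^{\eta m}(r_R+2\eta)^{2m}.
\]

It remains to sum over $(T,\phi)$. The edges $\phi(j)\to j$ form a graph on $Y$ with in-degrees at most one. It consists of $y=|Y|-t\le t$ roots and $c\le t$ cycles, with outward trees attached. Order the roots, the cycles and the children of each vertex, and mark a vertex on each cycle. There are at most $C^t$ resulting unlabelled shapes, and each $(T,\phi)$ arises from at least $y!\,c!$ labelled ones. Summing out the leaves shows that a shape with cycle lengths $\ell_1,\dots,\ell_c$ has total weight at most $n^y\prod_i\tr R^{\ell_i}$.

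The hypotheses on $R$ imply $\tr R^\ell\le m(\gamma n/m)^{\ell/2}$ for every $\ell\ge1$, and $\sum_i\ell_i\le t$. Hence
\[
\sum_{T,\phi}R(\phi)\Big(\frac{Cm}n\Big)^{|Y|}\le C^t\Big(\frac mn\Big)^t\Big(\frac{\gamma n}m\Big)^{t/2}\sum_{y,c\le t}\frac{m^y}{y!}\frac{m^c}{c!}.
\]
Since $\sum_{y\le t}m^y/y!\le\eta^{-t}e^{\eta m}$, this proves \eqref{eq_abs}.

\smallskip
\noindent{\bf Step 5. Conclusion.} By \eqref{eq_nu}, we may apply \eqref{eq_abs} with $R=P$ and $\gamma=\delta_1$. We also apply it with $H=R=B$ and $\gamma=1$, exchanging the roles of $(I,I')$ and $(J,J')$. This replaces $b$ by $a$ and $\cO_1$ by $\cO_2$.

Combine these two bounds with \eqref{eq_orbit} and \eqref{eq_cancel}. The powers of $2\eta$ involving $a$ and $b$ cancel, and so do the powers of $m/n$. The contribution of $\cO$ to the expectation of \eqref{eq_CB} is thus at most
\[
C\,(C\sqrt{\delta_1})^t\,e^{C_0\eta m}\big[(r_P+2\eta)(r_B+2\eta)\big]^{2m}.
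\]
Choose $\delta_1$ with $C\sqrt{\delta_1}\le1$, and sum over the orbits.
\end{proof}

We next isolate the information that we need about each sensor.

\begin{defn}\label{def_type}
Sensor $k$ has \emph{type} $(\alpha_k,\tau_k)$ if the following hold.
\begin{enumerate}
\item[(a)] Both $\nu(A_k)$ and $\max_j\sum_iA_k(i,j)$ are $o_\PP(n)$.
\item[(b)] For all $m\ge1$ and all continuous $g$,
\begin{align*}
\E\sum_jA_k(1,j)^mg(\theta_1,\theta_j)&\to\beta_{\alpha_k}(m)\int g(\theta,\theta')\kappa_k(\theta,\theta')\,\dd\mu^{\otimes2},\\
\E\sum_{j\ne l}A_k(1,j)A_k(1,l)g(\theta_1,\theta_j,\theta_l)&\to\alpha_k\int g(\theta,\theta',\theta'')\kappa_k(\theta,\theta')\kappa_k(\theta,\theta'')\,\dd\mu^{\otimes3}.
\end{align*}
\end{enumerate}
The sensor is \emph{regular} if $\sigma_k^2/h_k$ is bounded and \eqref{eq_cross} holds.
\end{defn}

By weak convergence, (b) also holds for products of indicators of sets with $\mu$-null boundary. Moreover,
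\begin{equation}\label{eq_LLN}
\text{the averages of the sums in (b) over all $n$ rows converge in probability.}
\end{equation}
Indeed, deleting sample $l$ changes row $i\neq l$ by $2A_k(i,l)$ in $\ell^1$. So it changes such an average by at most $Cn^{-1}(1+\sum_iA_k(i,l))$. By the Efron--Stein inequality, the variance is at most $Cn^{-1}\E[1+\max_l\sum_iA_k(i,l)]$, which tends to zero by (a).

Suppose one sensor is regular. Denote its transition matrix by $A$ and the other one by $B$, and drop its index $k$. Partition $\Theta$, up to a null set, into cells $\Theta_1,\dots,\Theta_q$ with positive measure, null boundary and diameter at most $\varepsilon$. Let $S_c=\{i:\theta_i\in\Theta_c\}$. Fix a representative in each cell, and let $\bar u_i$ be the signal of the regular sensor at the representative of the cell of $\theta_i$. Let $P$ be the transition matrix of the points $\sigma(\bar u_i,0)+z_i$.

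We have $\|x_i-x_j\|^2/h=\|z_i-z_j\|^2/h+\Phi_{ij}(u_i-u_j)$, where
\[
\Phi_{ij}(v)=h^{-1}\big[\sigma^2v^\top v+2\sigma v^\top(z_i^\parallel-z_j^\parallel)\big].
\]
On the high probability event $\cE=\{\sigma\max_i\|z_i^\parallel\|\le h\}$, these polynomials are uniformly Lipschitz on bounded subsets of $\C^d$. In particular,
\begin{equation}\label{eq_sandwich}
e^{-C\varepsilon}P\le A\le e^{C\varepsilon}P\quad\text{entrywise on }\cE .
\end{equation}
Given all $\theta_i$ and $B$, replacing $z_i$ by $z_{\pi i}$ with $\pi\in\mathfrak G$ preserves the law of the noise. It also preserves $\cE$, and it turns $P(i,j)$ into $P(\pi i,\pi j)$.

To state the next lemma, let two chains $Y,Y'$ start together at a $\mu$-distributed point and take steps from $\cK_1,\cK_2,\cK_1,\dots$. While they are together, they share a $\cK_k$-step with probability $1-\alpha_k$. Otherwise they take that step, and all later steps, independently. Put $\Gamma_{jl}(f,g)=\E f(Y_{2j})\bar g(Y'_{2l})$.

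\begin{lem}\label{lem_walk}
Suppose the sensors have types $(\alpha_k,\tau_k)$ with $r<1$, and one of them is regular.
\begin{enumerate}
\item The finite dimensional distributions of $(\tr M^m)_{m\ge1}$ converge to those of $(X_m)_{m\geq1}$. Here $X_m=\tr\cK^m$ if $r=0$, and $X_m=\sum_{\ell\mid m}\ell\sum_{w\in\Xi_\ell}w^{m/\ell}$ if $r>0$.
\item For continuous $f,g$ and $j,l\ge0$, we have $\langle M^jf,M^lg\rangle_n\to\Gamma_{jl}(f,g)$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
We compute moments on $\cE$. A product of traces and of $\rho$ inner products is a sum over maps from a finite directed graph into $[n]$. The graph has an alternating cycle for each trace, and two alternating paths from a common root for each inner product. Grouping the maps according to which vertices coincide gives finitely many terms
\[
Z(G)=n^{-\rho}\sum_{\iota:V\hookrightarrow[n]}\ \prod_{e=(v,v')}A_{k(e)}(\iota v,\iota v')^{m(e)}\prod_{v\in V}f_v(\theta_{\iota v}).
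\]
Here $G$ is a quotient graph with vertex set $V$, edge labels $k(e)\in\{1,2\}$ and multiplicities $m(e)$. By linearity we may take the $f_v$ positive and continuous.

Let $P_1,P_2$ be $A_1,A_2$ with $A$ replaced by $P$. Use \eqref{eq_sandwich} and average over $\pi$. Up to a factor that tends to one with $\varepsilon$, the quantity $\E\one_\cE Z(G)$ equals the expectation of
\begin{equation}\label{eq_factor}
\one_\cE\,n^{-\rho}\sum_{c:V\to[q]}\bar f(c)\,\frac{T_1(c)T_2(c)}{N(c)} .
\end{equation}
Here $N(c)$ counts the injections with $\iota v\in S_{c(v)}$, and $T_k(c)$ sums $\prod_{k(e)=k}P_k(\iota v,\iota v')^{m(e)}$ over them. The factor $\bar f(c)$ is the product of the $f_v$ at the representatives. Outside an event of exponentially small probability, which we may discard, $N(c)\asymp n^{|V|}$.

Let $R$ and $L'$ be the sets of heads of $1$-edges and of $2$-edges. Let $L$ be $L'$ together with the roots, and put $t=|L\cap R|$. Then $V=L\cup R$, the $1$-edges go from $L$ to $R$, and the $2$-edges go from $R$ to $L$.

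To bound $T_k$, keep one incoming $k$-edge at each head, to the first power, and sum out the leaves. The remaining cycles lie in $L\cap R$. Loops have weight zero, so we may assume there are at most $t/2$ cycles. By \eqref{eq_nu},
\[
T_1\le n^{|V|-|R|}\nu(P_1)^{t/2},\qquad T_2\le n^{|V|-|L'|}\nu(P_2)^{t/2}.
\]
As $|V|+t=|L|+|R|$, the expression \eqref{eq_factor} is at most
\[
C\,n^{|L|-|L'|-\rho}\big(\nu(P_1)\nu(P_2)/n^2\big)^{t/2}\le C .
\]
By (a), its expectation tends to zero unless $t=0$ and the roots are distinct and have no incoming edges. If, in that case, a vertex has two in-neighbors, keep both edges. One factor $n$ is then replaced by a maximal column sum, and the expectation again tends to zero.

In the surviving graphs, every vertex other than a root has exactly one in-neighbor. Each component is therefore a simple cycle covered by some of the closed walks, or a tree in which the two paths from a root coincide for a while and then stay apart. For each $k$, the $k$-edges split into vertex-disjoint pieces. A piece is a single edge with some multiplicity, or a fork of two simple edges with a common tail.

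If the tails are uniform on $[n]$ and the heads are drawn from $P_k$, then two different pieces or isolated vertices collide with probability $o_\PP(1)$, by (a). So the normalized $T_k$ factorizes asymptotically over them. Apply \eqref{eq_LLN}, \eqref{eq_sandwich} and bounded convergence, and let $\varepsilon\to0$. This gives
\[
\E\one_\cE Z(G)\to\prod_{\text{single edges}}\beta_{\alpha_{k(e)}}(m(e))\prod_{\text{forks}}\alpha_k\ \int\prod_{e=(v,v')}\kappa_{k(e)}(\theta_v,\theta_{v'})\prod_vf_v(\theta_v)\,\mu(\dd\theta_v).
\]

For one inner product these limits add up to $\Gamma_{jl}(f,g)$, because $\beta_\alpha(2)=1-\alpha$. For two inner products they factorize, so the variance tends to zero. This proves (2).

For (1), the limiting joint cumulant of $\tr M^{m_1},\dots,\tr M^{m_s}$ is the contribution of the connected graphs. If $\ell$ divides every $m_i$, there are $\ell^{s-1}$ ways to wind the $s$ walks around one cycle with $2\ell$ edges. With $m=\sum m_i$, the cumulant is
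\[
\sum_{\ell\mid m_1,\dots,m_s}\ell^{s-1}\big[\beta_{\alpha_1}(m/\ell)\beta_{\alpha_2}(m/\ell)\big]^\ell\tr\cK^\ell .
\]
If $r=0$, only $s=1$ and $\ell=m$ contribute. If $r>0$, Campbell's formula shows that this is the joint cumulant of $X_{m_1},\dots,X_{m_s}$. These variables have finite exponential moments, so the method of moments applies.
\end{proof}

\subsection{From one row to the spectrum}

\begin{prop}\label{prop_master}
Under the hypotheses of Lemma \ref{lem_walk}, conclusions (1)--(3) of Theorem \ref{thm_gauss} hold.
\end{prop}

\begin{proof}
Conclusion (1) is a case of \eqref{eq_LLN}. Put $F_n(z)=\det(I-zM)=\det(I-zAB)$.

\smallskip
\noindent{\bf Step 1. Tightness.} Fix $s<1/r$, and let $\eta$ be small in terms of $s$ and $r$. Choose a constant $\epsilon_1>0$ so that, on $\cE$, the functions
\[
E_{ij}(\zeta,\zeta')=\exp\big(\Phi_{ij}(\bar u_i-\bar u_j)-\Phi_{ij}(\bar u_i-\bar u_j+\epsilon_1(\zeta-\zeta'))\big)
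\]
satisfy (iv) of Lemma \ref{lem_key}. This choice does not depend on the partition. Take the partition with $\varepsilon=\epsilon_1\varepsilon_0$, and put $\omega_i=(u_i-\bar u_i)/\epsilon_1$. Then $A^{\pi,\omega}$ is exactly the matrix $A$ computed with the permuted noise $z_{\pi i}$.

Take $Q=2/\min_c\mu(\Theta_c)$. Let $\cE'\subset\cE$ be the event that (i) and (ii) of Lemma \ref{lem_key} hold and $r_Pr_B\le r+4\eta$. Since $P\le(1+3\eta)A$ on $\cE$, property (a) and \eqref{eq_LLN} show that $\cE'$ has high probability. It is also invariant under permutation of the noise by $\mathfrak G$. Summing the bound of Lemma \ref{lem_key} over $m$ gives
\begin{equation}\label{eq_tight}
\E\Big[\one_{\cE'}\sup_{|z|\le s}|F_n(z)|^2\ \Big|\ \{\theta_i\},B\Big]\le C .
\end{equation}

Next, let $v\in[0,1]^n$ be a function of $\{\theta_i\}$ and $B$. For $i\in[n]$ put $B'=(1-\eta)B+\eta ve_i^\top$. This matrix satisfies (iii), and $r_{B'}\le r_B+\eta$. Moreover,
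\[
\det\Big(I-\frac{z}{1-\eta}AB'\Big)=F_n(z)-\frac{\eta}{1-\eta}\,zF_n(z)\big[(I-zAB)^{-1}Av\big]_i .
\]
So \eqref{eq_tight} also holds, uniformly in $i$, for $zF_n(z)[(I-zAB)^{-1}Av]_i$. For $0\le f\le1$, write
\[
(I-zM)^{-1}f-f=z(I-zA_1A_2)^{-1}A_1(A_2f)=A_1\,z(I-zA_2A_1)^{-1}A_2f .
\]
If $A=A_1$, use the first form. If $A=A_2$, use the second form and Jensen's inequality, noting that $A_1$ is stochastic and fixed by the conditioning. By linearity we obtain, for every continuous $f$,
\begin{equation}\label{eq_tightvec}
\E\Big[\one_{\cE'}\sup_{|z|\le s}\|F_n(z)(I-zM)^{-1}f\|_n^2\Big]\le C .
\end{equation}

\smallskip
\noindent{\bf Step 2. Eigenvalues.} By \eqref{eq_tight} and Montel's theorem, $(F_n)$ is tight for locally uniform convergence on $\{|z|<1/r\}$. Each Taylor coefficient of $F_n$ is a fixed polynomial in finitely many traces. By Lemma \ref{lem_walk}, $F_n$ converges in law to a holomorphic function $F$ that equals $\exp(-\sum_mX_mz^m/m)$ near $0$.

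If $r=0$, then $F(z)=\det(I-z\cK)$. If $r>0$, put $Z_\ell=\sum_{w\in\Xi_\ell}w$, so that $\E Z_\ell=\tr\cK^\ell/\ell$. Near $0$,
\[
F(z)=\det(I-z\cK)\,\exp\Big(-\sum_\ell(Z_\ell-\E Z_\ell)z^\ell\Big)\prod_\ell\prod_{w\in\Xi_\ell}(1-wz^\ell)e^{wz^\ell}.
\]
We have $\operatorname{Var}Z_\ell=\E\sum_{w\in\Xi_\ell}w^2\le Cr^{2\ell}$. Hence the series and the product converge almost surely, locally uniformly on $\{|z|<1/r\}$, and the identity holds there. The reciprocals of the zeros of $F$ are thus the points of $\Lambda(\cK)+\Lambda_{\rm sp}$ with modulus above $r$. Hurwitz's theorem gives (2).

\smallskip
\noindent{\bf Step 3. Eigenvectors.} For continuous $f,g$, put
\[
G_n(z,z')=\frac1n\sum_i[(I-zM)^{-1}f]_i\,[(I-z'M)^{-1}\bar g]_i,\qquad
G(z,z')=\sum_{j,l\ge0}\Gamma_{jl}(f,g)z^jz'^l .
\]
By \eqref{eq_tightvec}, the polynomials $F_n(z)F_n(z')G_n(z,z')$ are tight on $\{|z|,|z'|<1/r\}$. Pass to a subsequence and use Skorokhod's representation, so that they converge almost surely together with $F_n$. By Lemma \ref{lem_walk}(2), the limit equals $F(z)F(z')G(z,z')$ near the origin. Therefore $G_n$ converges to the meromorphic continuation of $G$, locally uniformly where $F(z)F(z')\ne0$.

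Let $D\subset\{|w|>r\}$ be a closed disc centered at $\lambda$ that contains no other eigenvalue of $\cK$. If $r>0$, some $\alpha_k$ lies in $(0,1)$, so the $\xi_\ell$ have no atoms. Thus $\PP(\Lambda_{\rm sp}(D)=0)\to1$ as $D$ shrinks. On that event, for large $n$,
\[
\Pi_n^\lambda=\frac1{2\pi\mathrm i}\oint_{\partial D}(I-w^{-1}M)^{-1}\frac{\dd w}w .
\]
So $\langle\Pi_n^\lambda f,g\rangle_n$ is a contour integral of $G_n(1/w,0)/w$. For $g=f$, the number $\|\Pi_n^\lambda f\|_n^2$ is a double integral of $G_n(1/w,1/w')/(ww')$ around $\lambda$ and $\bar\lambda$. Both converge in probability to the same integrals of $G$.

We have $\Gamma_{j0}(f,g)=\langle\cK^jf,g\rangle_{L^2(\mu)}$, which gives $\langle\Pi_n^\lambda f,g\rangle_n\to\langle\Pi^\lambda f,g\rangle_{L^2(\mu)}$. If $\alpha_1=1$, the chains separate at once and $\Gamma_{jl}(f,g)=\langle\cK^jf,\cK^lg\rangle_{L^2(\mu)}$. Then $\|\Pi_n^\lambda f\|_n\to\|\Pi^\lambda f\|_{L^2(\mu)}$. Since $\Pi^\lambda f$ is continuous, \eqref{eq_proj} follows.

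Finally, take $f=g=\varphi$. Let $s_j(\theta)=|\lambda|^{-2j}\E[\varphi(Y_{2j})\bar\varphi(Y'_{2j})\mid Y_0=\theta]$. Conditioning on the first two steps gives
\[
|\lambda|^2s_{j+1}=\alpha_1|\cK\varphi|^2+(1-\alpha_1)\alpha_2\,\cK_1|\cK_2\varphi|^2+r^2\cK s_j .
\]
Equivalently, $v_j=s_j-|\varphi|^2$ satisfies $v_0=0$ and $|\lambda|^2v_{j+1}=\chi+r^2\cK v_j$. Since $\Gamma_{jl}=\lambda^j\bar\lambda^l\int s_{\min(j,l)}\dd\mu$, we obtain
\[
G(z,z')=\frac{1+zz'\int(I-r^2zz'\cK)^{-1}\chi\,\dd\mu}{(1-\lambda z)(1-\bar\lambda z')}.
\]
The numerator is holomorphic for $|z|,|z'|<1/r$. The double integral is its value at $(1/\lambda,1/\bar\lambda)$, which is $1+\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_general}}\label{sec_proofI}

Both sensors are regular. By Proposition \ref{prop_master}, it suffices to show that sensor $k$ has type $(1,\tau_k)$. We drop the index $k$. Both quantities in (a) are at most $\sqrt n\|A\|_F=o_\PP(n)$.

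Let $A^0$ be the transition matrix of the noise alone. By \eqref{eq_cross}, uniformly in $j$,
\begin{equation}\label{eq_tilt}
A(1,j)=(1+o_\PP(1))\frac{A^0(1,j)e^{-\tau\|u_1-u_j\|^2}}{\sum_lA^0(1,l)e^{-\tau\|u_1-u_l\|^2}} .
\end{equation}
By exchangeability and boundedness, \eqref{eq_deloc} is therefore equivalent to $\sum_jA^0(1,j)^2\to0$ in probability. Since $A^0$ is independent of the $\theta_i$, Chebyshev's inequality gives
\[
\sum_jA^0(1,j)g(\theta_1,\theta_j)\to\int g(\theta_1,\theta')\mu(\dd\theta')
\]
in probability, for every bounded $g$. With \eqref{eq_tilt}, this proves the first line of (b) for $m=1$. For $m\ge2$ the limit is $0=\beta_1(m)$. The second line follows for product functions, because the terms $j=l$ are negligible. It then follows for all continuous $g$ by approximation. \qed

\subsection{Proof of Theorem \ref{thm_gauss}}

We consider one sensor and drop its index. Let $z,z'$ be independent with law $\mathcal N(0,\Sigma)$. Put $D=\|z-z'\|^2$ and $\psi(s)=\log\PP(D\le s\mid z)$, and define $s_*=s_*(z)$ by $\psi(s_*)=-\log n$.

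\begin{lem}\label{lem_ball}
Assume \eqref{eq_highdim}.
\begin{enumerate}
\item For each $y\in\R$, we have $n\PP(D\le s_*+yh^*\mid z)\to e^y$ in probability. The left side is at most $e^{(1+o_\PP(1))y}$ for all $y\ge0$ simultaneously.
\item There are a set $\mathcal H\subset\R^p$ and a set of pairs $\cG\subset\R^p\times\mathcal H$ with $\PP(z'\in\mathcal H)\to0$ and $\sup_v\PP((z,v)\in\cG)\to0$, such that, for each $y$,
\[
n\PP\big(D\le s_*+yh^*,\ (z,z')\notin\cG\mid z\big)\to0\quad\text{in probability}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $g_l,g_l'$ be the standardized coordinates of $z,z'$ along the eigenvectors of $\Sigma$ with $\varsigma_l>0$. For $t=\vartheta/h^*$ with fixed $\vartheta\in[1/2,2]$, put
\[
x_l=2t\varsigma_l,\quad w_l=\frac{x_l}{1+x_l},\quad w_l'=w_l(1-w_l),\quad\mathsf v=\sum_lw_l^2,\quad\mathsf v'=\sum_lw_l'^2 .
\]
The derivative of $\log(1+x)-x/(1+x)^2$ is $x(3+x)/(1+x)^3$. It follows that $\mathsf v\le\frac43\cI(1/t)$ and $\frac12\mathsf v\le t\frac{\dd}{\dd t}\cI(1/t)\le\frac32\mathsf v$. Changing $\vartheta$ changes $\mathsf v$ and $\mathsf v'$ by bounded factors. So \eqref{eq_highdim} gives, uniformly in $\vartheta$,
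\begin{equation}\label{eq_scales}
\mathsf v\asymp\mathsf v'\asymp t\frac{\dd}{\dd t}\cI(1/t)\asymp\log n .
\end{equation}

Given $z$, let $\mathbb Q_t$ be the law of $z'$ tilted by $e^{-tD}$. Under $\mathbb Q_t$, the $g_l'$ are independent with laws $\mathcal N(w_lg_l,1-w_l)$. Writing $D_t$ for the mean of $D$ under $\mathbb Q_t$, we have
\begin{equation}\label{eq_density}
\log\frac{\dd\mathbb Q_t}{\dd\PP}=\mathsf K_t-t(D-D_t),\qquad
\mathsf K_t=\frac12\sum_l\big[\log(1+x_l)-w_l+w_l^2g_l^2\big].
\end{equation}
The relative entropy $\mathsf K_t$ has mean $\cI(1/t)$ and variance at most $\mathsf v/2$. The variance of $tD$ under $\mathbb Q_t$ is at most $\sum_lw_l^2(1/2+g_l^2)=O_\PP(\log n)$.

Put $L=(\log n)^{2/3}$ and $s_t=D_t+L/t$. With high probability, $\mathbb Q_t(t|D-D_t|\le L)\ge1/2$, and then \eqref{eq_density} gives $\psi(s_t)\ge-\mathsf K_t-2L$. It also gives $\psi(s)\le-\mathsf K_t+t(s-D_t)$ for all $s$. Thus, with high probability,
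\begin{equation}\label{eq_tangent}
\psi(s_t)=-\cI(1/t)+O(L),\qquad\psi(s)\le\psi(s_t)+t(s-s_t)+3L\quad\text{for all }s .
\end{equation}

Take two such values $t'<t$. By \eqref{eq_scales}, the difference $\psi(s_{t'})-\psi(s_t)$ is positive and of order $\log n\gg L$. By \eqref{eq_tangent}, the chord of $\psi$ over $[s_t,s_{t'}]$ then has slope between $(1-o(1))t'$ and $(1+o(1))t$. The function $\psi$ is concave, since marginals of log-concave functions are log-concave \cite{Prekopa}. Apply the chord bound to $\vartheta\in\{1+\epsilon,1+2\epsilon\}$ and to $\vartheta\in\{1-2\epsilon,1-\epsilon\}$. We find that $h^*\psi'\in[1-3\epsilon,1+3\epsilon]$ on $[s_{(1+\epsilon)/h^*},s_{(1-\epsilon)/h^*}]$. By \eqref{eq_scales} and \eqref{eq_tangent}, this interval contains $s_*\pm c\epsilon h^*\log n$. This proves the limit in (1), and concavity gives the bound for all $y\ge0$.

For (2), take $\vartheta=1-\epsilon$ and define
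\begin{align*}
\mathcal H&=\Big\{z':\ \sum_lw_l'(1-g_l'^2)\ge\mathsf v'/2,\quad\sum_lw_l^2g_l'^2\le2\mathsf v\Big\},\\
\cG&=\Big\{(z,z'):\ z'\in\mathcal H,\quad\sum_lw_lg_lg_l'\ge\mathsf v/2\Big\}.
\end{align*}
Chebyshev's inequality gives $\PP(z'\in\mathcal H)\le8/\mathsf v'$ and $\PP((z,v)\in\cG)\le8/\mathsf v$.

Now draw $z$ from $\mathcal N(0,\Sigma)$ and $z'$ from $\mathbb Q_t$. The pairs $(g_l,g_l')$ are independent and centered Gaussian, with $\E g_lg_l'=w_l$ and $\E g_l'^2=1-w_l'$. By Bernstein's inequality and \eqref{eq_scales}, $(z,z')\notin\cG$ has probability at most $Cn^{-c_1}$, where $c_1>0$ does not depend on $\epsilon$. With high probability, $s_t\ge s_*+yh^*$, and $\dd\mathbb Q_t/\dd\PP\ge e^{\mathsf K_t-L}\ge n^{1-C\epsilon}$ on $\{D\le s_t\}$. The quantity in (2) is therefore $O_\PP(n^{C\epsilon-c_1})$. It remains to fix $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_gauss}]
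We have $\max_i\|z_i^\parallel\|^2=O_\PP(\|\Sigma^\parallel\|\log n)$, so $\sigma\max_i\|z_i^\parallel\|=o_\PP(\bar h)$. A sensor with $\alpha>0$ is therefore regular. By Proposition \ref{prop_master}, it suffices to show that each sensor has type $(\alpha,\tau)$.

\smallskip
\noindent{\bf Case (1). $\alpha<1$.} Here $\bar h=h^*$ for large $n$. Put $y_j=(\|z_1-z_j\|^2-s_*(z_1))/h^*$. Then $A(1,j)$ is proportional to $\exp(-\tilde y_jh^*/h)$, where, uniformly in $j\ge2$,
\[
\tilde y_j=y_j+\tau\|u_1-u_j\|^2+o_\PP(1).
\]
Given $(\theta_1,z_1)$, the pairs $(y_j,\theta_j)$ are i.i.d.\ with independent components. By Lemma \ref{lem_ball}(1), they converge, on every set $\{y\le y_0\}$, to a Poisson process with intensity $e^y\dd y\,\mu(\dd\theta)$. Hence the pairs $(\tilde y_j,\theta_j)$ converge to a Poisson process with intensity
\[
e^{y-\tau\|u_1-u\|^2}\dd y\,\mu(\dd\theta)=C(\theta_1)\,e^y\dd y\cdot\kappa(\theta_1,\theta)\mu(\dd\theta).
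\]
In this process the marks $\theta$ are i.i.d.\ with law $\kappa(\theta_1,\cdot)\mu$, independently of the positions. Their law does not involve $h$, which is the source of the bandwidth floor.

For $0<\alpha'<1$, the bound in Lemma \ref{lem_ball}(1) shows that $\sum_je^{-y_j/\alpha'}\one_{y_j>y_0}$ tends to zero in probability as $n\to\infty$ and then $y_0\to\infty$. So for $0<\alpha<1$, the first row converges to $\mathrm{PD}(\alpha,0)$ weights with these marks, and (b) follows from \eqref{eq_beta}.

For $\alpha=0$, note that the largest entry of a row increases as $h$ decreases. At bandwidth $\alpha'h^*$, its mean is at least $1-\alpha'-o(1)$ by \eqref{eq_beta}. Letting $\alpha'\downarrow0$, we see that the row concentrates on the smallest $\tilde y_j$. This gives (b) again.

In both situations, the mass of the first row on $\{y_j>y_0\}$ is negligible for large $y_0$. By Lemma \ref{lem_ball}(2) and exchangeability,
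\[
\sum_{i,j}A(i,j)\one_{(z_i,z_j)\notin\cG}=o_\PP(n).
\]
The set $H=\{j:z_j\in\mathcal H\}$ has size $o_\PP(n)$. Therefore
\[
\nu(A)\le\sqrt{|H|}\,\|A\|_F+\sum_{j\notin H}\sum_iA(i,j)=o_\PP(n).
\]
Given $z_j$, the number of $i\ne j$ with $(z_i,z_j)\in\cG$ is binomial, with success probability $o(1)$ uniformly in $z_j$. By Hoeffding's inequality and a union bound, its maximum over $j$ is $o_\PP(n)$. This bounds the column sums and completes (a).

\smallskip
\noindent{\bf Case (2). $\alpha=1$.} Apply Case (1) with $\sigma=0$, where no condition on $\Sigma^\parallel$ is needed, at bandwidth $\alpha'h^*$ with $\alpha'<1$. By \eqref{eq_beta}, the largest entry of the first row has mean at most $\sqrt{1-\alpha'}+o(1)$. This entry only decreases when the bandwidth is raised to $h$. Letting $\alpha'\uparrow1$ gives $\sum_jA^0(1,j)^2\to0$ in probability. By Section \ref{sec_proofI}, the sensor has type $(1,\tau)$.
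\end{proof}

\subsection{Proof of Theorem \ref{thm_single}}

Consider one sensor, and put
\[
T_{ij}=\frac{p-\|z_j\|^2+2z_i^\top z_j}{\sqrt{12p\log n}} .
\]
With high probability, $\|z_i\|^2=(1+o(1))p$ for all $i$, and the signal changes every squared distance by $O(h^*)$. On this event, at bandwidth $\beta^{-1}\sqrt{3p/\log n}$, the entries of row $i$ are proportional to $n^{2\beta T_{ij}}$ up to bounded factors.

Suppose that $y>1$ and $\limsup h/h^*<y+\sqrt{y^2-1}$. Choose $\beta$ and $c>0$ with $\limsup h/h^*<1/\beta$ and $1+\beta^2+3c<2\beta y$. For $t>0$, a Gaussian integral gives
\[
\E\big[e^{t(p-\|z_l\|^2+2z_i^\top z_l)}\mid z_i\big]\le e^{t^2(p+2\|z_i\|^2)}.
\]
Take $t=\beta\sqrt{\log n/(3p)}$. Given $z_i,z_j$ with $\|z_i\|^2\le(1+o(1))p$, Markov's inequality shows that
\begin{equation}\label{eq_rest}
\sum_{l\ne i,j}n^{2\beta T_{il}}\le n^{1+\beta^2+c}
\end{equation}
with probability $1-o(1)$. If \eqref{eq_rest} holds and $T_{ij}\ge y$, then $A(i,j)\ge1-n^{-c}$ at this bandwidth, and hence at the smaller bandwidth $h$. We then call $(i,j)$ strong.

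Let $H_s=\{j:p-\|z_j\|^2\ge2s\sqrt{p\log n}\}$. Call $i,j$ $u$-aligned if the cosine of the angle between $z_i$ and $z_j$ is at least $u\sqrt{2\log n/p}$. The chi-square and spherical cap tails give these two events the probabilities $n^{-s^2+o(1)}$ and $n^{-u^2+o(1)}$. The alignment events are pairwise independent, and independent of the norms. If $j\in H_s$ and $i,j$ are $u$-aligned, then $T_{ij}\ge(s+\sqrt2u)/\sqrt3-o(1)$.

For (1), take $s=\vartheta/\sqrt5$ and $u=\vartheta\sqrt{8/5}$, with $\vartheta<1$ close to one. Then $y$ can be taken arbitrarily close to $\sqrt{5/3}$. By Chebyshev's inequality, the number of aligned pairs in $H_s$ is asymptotic to its mean, which is $n^{2(1-\vartheta^2)+o(1)}$. By Markov's inequality, all but a vanishing fraction of these pairs are strong in both directions. Such pairs are disjoint.

Let $f$ be constant on each of these pairs and zero elsewhere. Then
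\[
\sum_{i,j}W(i,j)f_if_j\ge(1-2n^{-c})\sum_{i,j}W(i,j)f_i^2 .
\]
Since $A$ is reversible, the min-max principle gives (1), after decreasing $c$.

For (2), take $s=\vartheta/\sqrt2$ and $u=\vartheta$. Now $y$ can be taken arbitrarily close to $\sqrt{3/2}$. There are $n^{1-\vartheta^2+o(1)}$ indices $j$ that lie in $H_s$ for both sensors. Given that $j$ is such an index, with probability $1-o(1)$ each sensor has $n^{1-\vartheta^2+o(1)}$ indices $i$ that are aligned with $j$, and most of these pairs $(i,j)$ are strong. So with high probability some $j$ has this property. Since $A_1A_2^\top\ge A_1(\cdot,j)A_2(\cdot,j)^\top$ entrywise,
\[
\|A_1A_2^\top\|\ge\|A_1(\cdot,j)\|_2\,\|A_2(\cdot,j)\|_2\ge n^{1-\vartheta^2+o(1)} .
\]
This proves (2). \qed

\end{document}
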